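\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Crouzeix Ratios and Extremal Functions Are Hard to Compute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The numerical range of a matrix is now known to be a $2$-spectral set. We prove that, for every rational $K\in(1,2)$, it is coNP-hard to decide whether it is a $K$-spectral set, even for nilpotent matrices whose numerical range is the closed unit disk. For these matrices it is NP-hard to find the degree of an extremal Blaschke product, and the extremal functions, modulo unimodular constants, can form a homeomorphic copy of any nonempty real projective algebraic set.

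If the disk is not required to contain the numerical range, its optimal spectral constant is NP-hard to approximate within any constant factor. For diagonalizable matrices whose distinct eigenvalues are well separated, it is NP-hard to distinguish a constant at most $K$ from one at least $K'$ whenever $1<K<K'<K^2$. The threshold $K^2$ is sharp as the separation constant tends to $1$. For general matrices, assuming the exponential time hypothesis, no polynomial-time algorithm distinguishes a constant at most $1+\eps$ from one exceeding any prescribed bound.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Von Neumann's inequality bounds the norm of a polynomial in a contraction by the maximum of the polynomial on the unit disk $\D$. For an arbitrary $n\times n$ matrix $A$, and a bounded simply connected domain $\Omega$ containing its spectrum, such an inequality holds with the constant
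\[
\psi_\Omega(A):=\sup\{\|f(A)\|: f\in H^\infty_1(\Omega)\},
\]
where $H_1^\infty(\Omega)$ is the closed unit ball of $H^\infty(\Omega)$. A function attaining the supremum is called \emph{extremal} for $(A,\Omega)$. Extremal functions exist, and they are finite Blaschke products composed with a conformal map of $\Omega$ onto $\D$ \cite{Cr04}.

The most studied case is that of the numerical range $W(A)$. The \emph{Crouzeix ratio} $\psi(A)$ is the least $K$ for which $W(A)$ is a $K$-spectral set, that is,
\[
\|p(A)\|\le K\max_{z\in W(A)}|p(z)|\quad\text{for all }p\in\C[z].
\]
Crouzeix \cite{Cr04} conjectured that $\psi(A)\le2$, and Crouzeix and Palencia \cite{CP17} obtained the bound $1+\sqrt2$. The conjecture was proved in 2026 by Jin \cite{Jin} and by Lorist and Schwenninger \cite{LS}; see \cite{OAI} for the matrix-valued version.

This leaves the problem of finding $\psi(A)$, and the extremal functions, for a given matrix. Bickel, Gorkin, Greenbaum, Ransford, Schwenninger and Wegert \cite{BGGRSW} derived necessary conditions for extremality, extending an orthogonality relation from \cite{CGL}. They asked what the degree of an extremal Blaschke product is, and whether their conditions lead to a characterization of extremal functions \cite[Questions 1.2 and 1.3]{BGGRSW}. Their experiments used a numerical optimizer that, as they point out, cannot certify a global maximum. Li \cite{Li} showed that a $3\times3$ matrix can have extremal functions of two different degrees.

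Certified upper bounds usually come from a change of basis. If $\kappa(X):=\|X\|\|X^{-1}\|$, then von Neumann's inequality gives
\[
\psi_\D(A)\le s(A):=\inf\{\kappa(X):\|X^{-1}AX\|\le1\}.
\]
The number $s(A)^2$ is the value of a semidefinite program: it is the least $\gamma$ for which some $G$ satisfies $I\le G\le\gamma I$ and $A^*GA\le G$. Bourgain \cite{Bo} proved that $s(A)\le C\psi_\D(A)^4\log(n+1)$. Pisier \cite{Pi}, solving a problem of Halmos, showed that $s(A)$ can be arbitrarily large while $\psi_\D(A)\le1+\eps$. One may ask whether some other efficiently computable quantity does better.

\subsection{Main Results}
We show that, under standard complexity assumptions, none of these problems has an efficient solution. Inputs are \emph{rational} matrices, meaning that the real and imaginary parts of the entries are rational numbers written in binary. It is \emph{NP-hard to distinguish} two classes of inputs if a polynomial-time map sends satisfiable 3SAT formulas into one class and unsatisfiable ones into the other. Let $\mathcal N$ be the class of nilpotent matrices with $W(A)=\overline\D$. For $A\in\mathcal N$ we have $\psi(A)=\psi_\D(A)$, so there are no eigenvalues or conformal maps to compute.

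In Section~\ref{sec:ratio}, we encode the clique number of a graph in a small perturbation of a weighted shift. Theorem~\ref{thm:ratio} states that, for every rational $K\in(1,2)$, it is NP-hard to distinguish
\[
\psi(A)\le K-n^{-c}\quad\text{from}\quad\psi(A)\ge K+n^{-c}\qquad(A\in\mathcal N),
\]
where $c$ depends only on $K$. Thus the inequality that always holds with the constant $2$ is hard to test with every rational constant between $1$ and $2$. By Corollary~\ref{cor:degree}, it is also NP-hard to tell whether $z$ is essentially the only extremal function or all extremal functions have degree at least $\sqrt n/2$. Consequently, unless $\mathrm P=\mathrm{NP}$, neither of the two questions from \cite{BGGRSW} has an answer that can be evaluated in polynomial time.

In Section~\ref{sec:univ}, we use the extremal vectors of compressed shifts to prove an unconditional counterpart. According to Theorem~\ref{thm:univ}, the extremal functions of a matrix in $\mathcal N$, modulo unimodular constants, can be homeomorphic to any nonempty real projective algebraic set. The same construction shows that deciding whether $\psi(A)\ge K$, for $A\in\mathcal N$ and with $K$ part of the input, is complete for the existential theory of the reals.

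The last two sections concern $\psi_\D(A)$ with no restriction on $W(A)$. In Section~\ref{sec:sep}, $A$ is diagonalizable with rational eigenvalues, which may be repeated, and the distinct ones have separation constant at least $\delta$. A condition number then distinguishes $\psi_\D(A)\le K$ from $\psi_\D(A)\ge K'$ if $K'>M(\delta)^2K^2$, where $M(\delta)\to1$ as $\delta\to1$. Theorem~\ref{thm:sep} shows that the same task is NP-hard if $1<K<K'<K^2$. In particular, $\psi_\D$ is NP-hard to approximate within any constant factor.

In Section~\ref{sec:eth}, we drop the separation. Theorem~\ref{thm:eth} says that, under the exponential time hypothesis, no polynomial-time algorithm distinguishes $\psi_\D(A)\le1+\eps$ from $\psi_\D(A)\ge K$, however large $K$ is. Under this hypothesis, therefore, the failure that Pisier found for $s(A)$ is shared by every upper bound for $\psi_\D(A)$ that is computable in polynomial time.

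We know of no earlier hardness theorem for spectral constants. A related result is Gu's theorem \cite{Gu} that well-conditioned block diagonalization is NP-hard. The sources of our reductions are credited where they are used. Our hardness result for the Crouzeix ratio itself is at inverse polynomial accuracy, and we leave the following open.

\begin{question}
For each fixed $\eps>0$, can $\psi(A)$ be computed to within $\eps$ in polynomial time?
\end{question}

Throughout, $\T$ is the unit circle with normalized Lebesgue measure, $w(A)$ is the numerical radius, and $J_N$ is the shift $e_0\mapsto e_1\mapsto\dots\mapsto e_{N-1}\mapsto0$. We recall that $w(J_N)=\cos(\pi/(N+1))$. We also use the Carath\'eodory--Fej\'er theorem: the least norm of a function in $H^\infty(\D)$ with the same first $N$ Taylor coefficients as a polynomial $p$ is $\|p(J_N)\|$.

\section{The Crouzeix Ratio via Perturbations of a Weighted Shift}\label{sec:ratio}

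\begin{theorem}\label{thm:ratio}
Let $K\in(1,2)$ be rational. There is $c>0$ such that, for rational $n\times n$ matrices $A\in\mathcal N$, it is NP-hard to distinguish $\psi(A)\ge K+n^{-c}$ from $\psi(A)\le K-n^{-c}$. Deciding whether $W(A)$ is a $K$-spectral set for $A$ is coNP-hard.
\end{theorem}

\begin{corollary}\label{cor:degree}
For rational $n\times n$ matrices $A\in\mathcal N$, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item every extremal function for $(A,\D)$ has degree at least $\sqrt n/2>1$;
\item the extremal functions for $(A,\D)$ are exactly $\lambda z$, $\lambda\in\T$.
\end{enumerate}
\end{corollary}

\subsection{A Second-Order Expansion}
Consider a graph on $\{1,\dots,r\}$ without isolated vertices. Let $\omega$ be its clique number, and list its edges as $\{a_j,b_j\}$, $2\le j\le\ell-1$. Thus $\ell\ge3$ and $r\le2\ell$. Let $H_j$ be the $r\times r$ matrix unit in position $(a_j,b_j)$. The Motzkin--Straus theorem \cite{MS} says that the maximum of $\sum_jp_{a_j}p_{b_j}$ over probability vectors $p$ is $\frac12(1-1/\omega)$. Hence
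\begin{equation}\label{eq:beta}
\beta^2:=\max_{\|\xi\|=1}\sum_j|\langle H_j\xi,\xi\rangle|^2=\frac12\Bigl(1-\frac1\omega\Bigr).
\end{equation}
Quartic maximization problems of this kind also underlie Gurvits's proof that testing separability of quantum states is hard \cite{Gur}.

For $1<t<\sqrt2$, put $J:=J_{\ell+1}$, $D:=\operatorname{diag}(t^{-1},1,\dots,1,t)$ and $C_t:=DJD^{-1}$. This is the shift with weights $t,1,\dots,1,t$; for $t=\sqrt2$ it would be the Crabb matrix studied in \cite[Section 3.2]{BGGRSW}. Define
\begin{equation}\label{eq:A}
A:=C_t\otimes I+\eps B,\qquad B:=\sum_{j=2}^{\ell-1}e_\ell e_{j-1}^*\otimes H_j .
\end{equation}
In this section $t$ stays in a fixed compact subinterval of $(1,\sqrt2)$, and $O(x)$ denotes a quantity of norm at most $\ell^cx$, with $c$ depending only on that interval. We assume that $\eps>0$ is smaller than a sufficiently large negative power of $\ell$.

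\begin{proposition}\label{prop:exp}
The matrix \eqref{eq:A} is nilpotent, $w(A)\le1$, and
\[
\psi_\D(A)=t^2+\frac{t^2\eps^2}{8(t^2-1)}\Bigl(1-\frac1\omega\Bigr)+O(\eps^3).
\]
Every extremal function for $(A,\D)$ has degree at least $\ell$.
\end{proposition}

\begin{proof}
For a vector $x$ with nonnegative entries, $2\|x\|^2-2\langle C_tx,x\rangle$ equals
\[
(2-t^2)(x_0^2+x_\ell^2)+(tx_0-x_1)^2+\sum_{i=1}^{\ell-2}(x_i-x_{i+1})^2+(x_{\ell-1}-tx_\ell)^2 ,
\]
which is at least $\ell^{-c}\|x\|^2$. So $w(C_t)\le1-\frac12\ell^{-c}$, and $w(A)\le1$ follows from $\|B\|\le\ell$.

Since $(C_t\otimes I)B=B^2=0$, we have $A^k=C_t^k\otimes I+\eps B(C_t^{k-1}\otimes I)$ for $k\ge1$. The second term vanishes for $k\ge\ell$. Thus $A^{\ell+1}=0$ and $\|A^\ell\|=t^2$. For $f=\sum c_kz^k$, write $v:=(c_0,\dots,c_{\ell-1})$. Then
\begin{equation}\label{eq:Delta}
f(A)=f(C_t)\otimes I+\Delta,\qquad \Delta=O(\eps\|v\|),\qquad \Delta_{\ell0}=\eps t\sum_{j=2}^{\ell-1}c_jH_j,
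\end{equation}
where $\Delta_{\ell0}$ is the lower left block.

\emph{Step 1: functions near $z^\ell$.} Suppose that
\begin{equation}\label{eq:near}
v=O(\eps),\qquad c_\ell=1+O(\eps),\qquad c_\ell>0.
\end{equation}
If $a\ge1/2$ and $R$ is a small matrix with $R_{\ell0}=0$, the second-order formula for a simple singular value reads
\[
\|ae_\ell e_0^*+R\|=a+\frac{\|Re_0\|^2+\|R^*e_\ell\|^2}{2a}+O(\|R\|^3).
\]
Applied to $f(J)$ and to $f(C_t)=Df(J)D^{-1}$, it gives
\begin{align*}
\|f(J)\|&=c_\ell+\|v\|^2+O(\eps^3),\\
\|f(C_t)\|&=t^2c_\ell+\|v\|^2-(1-t^{-2})|c_0|^2+O(\eps^3).
\end{align*}
The top singular vectors of $f(C_t)$ can be taken to be $x=e_0+O(\eps)$ and $y=e_\ell+O(\eps)$, and its other singular values are $O(\eps)$. As $\Delta=O(\eps^2)$, first-order perturbation of the multiple top singular value of $f(C_t)\otimes I$ gives
\[
\|f(A)\|=\|f(C_t)\|+\max_{\|\xi\|=1}\Re\langle\Delta(x\otimes\xi),y\otimes\xi\rangle+O(\eps^4).
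\]
Combining these formulas with \eqref{eq:Delta}, we obtain
\begin{equation}\label{eq:main}
\begin{aligned}
\|f(A)\|={}&t^2\|f(J)\|-(t^2-1)\|v\|^2-(1-t^{-2})|c_0|^2\\
&+\eps t\max_{\|\xi\|=1}\Re\sum_jc_j\langle H_j\xi,\xi\rangle+O(\eps^3).
\end{aligned}
\end{equation}

\emph{Step 2: extremal functions satisfy \eqref{eq:near}.} Let $f$ be extremal, normalized by $c_\ell\ge0$, and put $\gamma:=t^2-\|f(C_t)\|$. Since $\|f(J)\|\le1$ and $\|f(A)\|\ge t^2$, we have
\[
0\le\gamma\le\|\Delta\|=O(\eps\|v\|).
\]
Choose unit vectors with $\langle f(C_t)x,y\rangle=t^2-\gamma$. The vectors $x':=D^{-1}x/t$ and $y':=Dy/t$ lie in the unit ball, and $\langle f(J)x',y'\rangle\ge1-\gamma$. Hence $\|x'\|,\|y'\|\ge1-\gamma$ and $\|f(J)x'-y'\|^2\le2\gamma$.

Now $\|x'\|^2\le|x_0|^2+t^{-2}(1-|x_0|^2)$, so $x'$ is within $O(\sqrt\gamma)$ of a unimodular multiple of $e_0$. Likewise $y'$ is within $O(\sqrt\gamma)$ of a unimodular multiple of $e_\ell$. As $f(J)e_0=(v,c_\ell)$, it follows that $v=O(\sqrt\gamma)$ and $c_\ell=1+O(\sqrt\gamma)$. Together with $\gamma=O(\eps\|v\|)$, this gives $\gamma=O(\eps^2)$ and \eqref{eq:near}. The degree of the Blaschke product $f$ is $\sum_kk|c_k|^2\ge\ell c_\ell^2>\ell-1$.

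\emph{Step 3: the maximum.} For extremal $f$, formulas \eqref{eq:main} and \eqref{eq:beta} give
\[
\|f(A)\|\le t^2-(t^2-1)\|v\|^2+\eps t\beta\|v\|+O(\eps^3)\le t^2+\frac{t^2\eps^2\beta^2}{4(t^2-1)}+O(\eps^3).
\]
For the reverse inequality, take a maximizer $\xi$ in \eqref{eq:beta} and let
\[
p(z):=z^\ell+\frac{\eps t}{2(t^2-1)}\sum_{j=2}^{\ell-1}\overline{\langle H_j\xi,\xi\rangle}\,z^j .
\]
Then $\|p(J)\|=1+O(\eps^2)$, and the Carath\'eodory--Fej\'er theorem gives $\psi_\D(A)\ge\|p(A)\|/\|p(J)\|$. By \eqref{eq:main}, this matches the upper bound up to $O(\eps^3)$.
\end{proof}

\subsection{Hardness of the Ratio and of the Degree}
The next lemma lets us enlarge the numerical range to the whole disk at little cost.

\begin{lemma}\label{lem:pad}
For $N\ge2$, one can compute in time polynomial in $N$ a real rational $N\times N$ matrix $Z_N\in\mathcal N$ with $\psi(Z_N)\le1+C/N$, where $C$ is absolute.
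\end{lemma}

\begin{proof}
Let $\theta_0=0$ and $\theta_{N-1}=\pi/2$, and let the other $\theta_k$ lie in $(0,\pi/2)$. Let $Z$ be the shift with weights $2\cos\theta_{k-1}\sin\theta_k$, $1\le k<N$. Then
\[
|\langle Zx,x\rangle|\le\sum_{k=1}^{N-1}\bigl(|x_{k-1}|^2\cos^2\theta_{k-1}+|x_k|^2\sin^2\theta_k\bigr)=\|x\|^2,
\]
with equality when $x_{k-1}\cos\theta_{k-1}=x_k\sin\theta_k$ for all $k$. The numerical range of a weighted shift is a disk centered at $0$, so $W(Z)=\overline\D$.

With $\alpha=\pi/(N+1)$, the choice
\[
\sin^2\theta_k=\frac{\sin k\alpha}{2\cos\alpha\,\sin(k+1)\alpha}
\]
makes all weights equal to $1/\cos\alpha$. Move the interior angles by at most $N^{-2}$, within $(0,\pi/2)$, so that each $\tan(\theta_k/2)$ is rational. The weights become rational and stay within $CN^{-2}$ of $1$. So $Z$ is diagonally similar to $J_N$ with condition number at most $1+C'/N$.
\end{proof}

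\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
It is NP-hard to decide whether $\omega\ge k$, given the graph and an integer $2\le k\le r$. We may assume that $\ell$ is large. Put $\mu:=K/(8(K-1))$, let $\eps$ be a large negative integer power of $\ell$, and compute a rational $t>0$ with
\[
\Bigl|t^2-K+\mu\eps^2\Bigl(1-\frac1{k-1/2}\Bigr)\Bigr|\le\eps^3 .
\]
By Proposition~\ref{prop:exp},
\[
\psi_\D(A)=K+\mu\eps^2\Bigl(\frac1{k-1/2}-\frac1\omega\Bigr)+O(\eps^3).
\]
The bracket has modulus at least $1/(2r^2)$, and it is positive exactly when $\omega\ge k$. Fix $N$, depending only on $K$, with $\psi(Z_N)<K$. Then $A\oplus Z_N$ belongs to $\mathcal N$, and its Crouzeix ratio is $\max\{\psi_\D(A),\psi(Z_N)\}$. Its size is at least $\ell$, so it has the required gap.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:degree}]
Take $K=3/2$ above and use $A\oplus Z_N\oplus KJ_2\in\mathcal N$, whose size is at most $4\ell^2$ for large $\ell$. Since $KJ_2$ is similar to $J_2$ by $\operatorname{diag}(1,K)$, we have $\|f(KJ_2)\|\le K$ for $f\in H_1^\infty(\D)$. Equality holds exactly when $|f'(0)|=1$, that is, when $f=\lambda z$. So the second case occurs if $\omega<k$. If $\omega\ge k$, the extremal functions are those of $A$, and they have degree at least $\ell$.
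\end{proof}

\section{Universality of Extremal Functions}\label{sec:univ}

A \emph{real projective algebraic set} is the common zero set, in a real projective space, of a family of homogeneous polynomials. The class $\exists\R$ consists of the problems reducible in polynomial time to the solvability over $\R$ of a system of polynomial equations with integer coefficients. The following result is in the spirit of Mn\"ev's universality theorem \cite{Mn}. Sets of functions carry the topology of locally uniform convergence.

\begin{theorem}\label{thm:univ}
Let $Y$ be a nonempty real projective algebraic set. There are $A\in\mathcal N$ and Blaschke products $B_u$, $u\in Y$, such that $(\lambda,u)\mapsto\lambda B_u$ is a homeomorphism of $\T\times Y$ onto the set of extremal functions for $(A,\D)$.

Moreover, given a rational $A\in\mathcal N$ and a rational $K$, deciding whether $\psi(A)\ge K$ is $\exists\R$-complete.
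\end{theorem}

\subsection{Compressed Shifts and Quadratic Equations}
Let $Q_1,\dots,Q_p$ be real symmetric matrices indexed by $0,\dots,m$. Assume that
\begin{equation}\label{eq:box}
\text{every real solution of }u^TQ_1u=\dots=u^TQ_pu=0\text{ satisfies }|u_i|\le|u_0|\text{ for all }i,
\end{equation}
and let $Y$ be the set, possibly empty, of real solutions with $u_0=1$.

Put $P:=2m+2$ and $s_k:=k+2Pk^2$ for $0\le k<P$. If $k\ne l$, the difference $s_k-s_l$ determines first $k-l$ and then $k+l$, so it determines $(k,l)$. Define
\[
\varphi_0:=P+z^{s_1},\qquad\varphi_i:=z^{s_{2i}}+z^{s_{2i+1}}\quad(1\le i\le m),\qquad\Phi:=(\varphi_0,\dots,\varphi_m)^T .
\]
The monomial $z^{s_{2i}-s_{2j+1}}$ occurs in $\varphi_i(z)\varphi_j(1/z)$ and in no other product of this form. Therefore
\begin{equation}\label{eq:indep}
\text{the functions }\varphi_i(z)\varphi_j(1/z),\quad0\le i,j\le m,\quad\text{are linearly independent.}
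\end{equation}
Let $N:=2s_{P-1}+1$, and put
\[
q_u:=\sum_iu_i\varphi_i,\qquad B_u(z):=z^N\frac{q_u(1/z)}{q_u(z)} .
\]
For $u\in Y$, the polynomial $q_u$ has real coefficients and $|q_u|\ge1$ on $\overline\D$, so $B_u$ is a Blaschke product.

Let $\mathcal P$ be the space of $\C^{m+1}$-valued polynomials of degree at most $N$, with the $H^2$ norm, and let $J$ be the compression of the shift to $\mathcal P$. Let $\mathcal L$ be the space of complex symmetric matrices $X$ with $\operatorname{tr}(Q_lX)=0$ for all $l$. The subspaces
\[
E:=\{X\Phi(z):X\in\mathcal L\},\qquad E':=\{z^NX\Phi(1/z):X\in\mathcal L\}
\]
of $\mathcal P$ involve disjoint sets of powers of $z$, so they are orthogonal. For $t>1$, set
\begin{equation}\label{eq:S}
S:=I+(t^{-1}-1)P_E+(t-1)P_{E'},
\end{equation}
where $P_E$ and $P_{E'}$ are the orthogonal projections.

\begin{lemma}\label{lem:contact}
For $f\in H_1^\infty(\D)$ we have $\|f(SJS^{-1})\|\le t^2$. Equality holds if and only if $f=\lambda B_u$ with $\lambda\in\T$ and $u\in Y$, and this pair $(\lambda,u)$ is unique.
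\end{lemma}

\begin{proof}
The bound follows from $\|S\|,\|S^{-1}\|\le t$. Equality holds exactly when some nonzero $x\in E$ has $f(J)x\in E'$ and $\|f(J)x\|=\|x\|$. Now $f(J)x$ is the projection of $fx$ onto $\mathcal P$. As in \cite[Section 3.1]{BGGRSW}, the condition is therefore that $|f|=1$ almost everywhere on $\T$ and $fx\in E'$. The latter means that
\begin{equation}\label{eq:contact}
f(z)X\Phi(z)=z^NX'\Phi(1/z)\quad\text{for some nonzero }X,X'\in\mathcal L .
\end{equation}
If $f=\lambda B_u$, this holds with $X=uu^T$ and $X'=\lambda X$.

Conversely, cross-multiplying the components $k$ and $l$ of \eqref{eq:contact} gives
\[
\sum_{i,j}(X_{ki}X'_{lj}-X_{li}X'_{kj})\varphi_i(z)\varphi_j(1/z)=0 .
\]
By \eqref{eq:indep}, each column of $X$ and each column of $X'$ are linearly dependent. Both matrices are nonzero and symmetric, so $X=uu^T$ and $X'=\lambda uu^T$ for a nonzero complex vector $u$ and a scalar $\lambda$. Then $u^TQ_lu=0$ for all $l$, and $f=\lambda B_u$.

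Expand the identity $|q_u(z)|^2=|\lambda|^2|q_u(1/z)|^2$ on $\T$ and apply \eqref{eq:indep} again. This gives $u_i\bar u_j=|\lambda|^2\bar u_iu_j$ for all $i,j$. Thus $|\lambda|=1$ and $u$ is a multiple of a real vector. By \eqref{eq:box}, we may rescale $u$ to lie in $Y$.

Finally, if $\lambda B_u=\lambda'B_{u'}$, then \eqref{eq:indep} gives $\lambda u_i'u_j=\lambda'u_iu_j'$. Taking $i=0$ shows that $\lambda=\lambda'$ and $u=u'$.
\end{proof}

\subsection{Algebraic Sets as Sets of Extremal Functions}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
In the construction above, take $t:=1+(N+2)^{-2}$. Since $\|SJS^{-1}-J\|\le t^2-1$,
\[
w(SJS^{-1})\le\cos\frac\pi{N+2}+\frac3{(N+2)^2}<1 .
\]
Lemma~\ref{lem:pad} provides $Z\in\mathcal N$, of size at most a constant times $N^2$, with $\psi(Z)<t^2$. Put $A:=SJS^{-1}\oplus Z\in\mathcal N$. By Lemma~\ref{lem:contact} and the existence of extremal functions, $\psi(A)\ge t^2$ if and only if $Y\ne\emptyset$. In that case $(\lambda,u)\mapsto\lambda B_u$ is a continuous bijection from the compact set $\T\times Y$ onto the set of extremal functions.

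Every real projective algebraic set can be presented as in \eqref{eq:box}. Indeed, we may assume that its defining forms have the same even degree $2d$. Embed it by
\[
[y]\longmapsto u:=\bigl(1,\ (y^\alpha/\|y\|^{2d})_{|\alpha|=2d}\bigr).
\]
The real multiples of these vectors are cut out by the quadratic equations of the Veronese variety and by linear equations. The linear equations are the defining forms and the expression of $u_0=\|y\|^{2d}$ in terms of monomials. Squaring them gives a system satisfying \eqref{eq:box}. This proves the first assertion.

It is $\exists\R$-complete to decide whether integer polynomials of degree at most two have a common zero in the closed unit ball \cite{Sch}. Homogenize them with $u_0$, introduce a slack variable $u_m$, and add the equation $u_0^2=u_1^2+\dots+u_m^2$. Then \eqref{eq:box} holds, and $A$ and $t$ are rational and computable in polynomial time. This proves hardness.

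For membership, let $A\in\mathcal N$ be $n\times n$ and let $K\ge0$. By the Carath\'eodory--Fej\'er theorem, $\psi(A)\ge K$ if and only if there are a polynomial $p$ of degree less than $n$, a matrix $R$, and a unit vector $x$ such that
\[
p(J_n)^*p(J_n)+R^*R=I,\qquad\|p(A)x\|^2\ge K^2 .
\]
This is a real polynomial system of polynomial size.
\end{proof}

\section{Well-Separated Eigenvalues and Condition Numbers}\label{sec:sep}

The \emph{separation constant} of distinct points $z_i\in\D$ is
\[
\inf_i\prod_{j\ne i}\Bigl|\frac{z_i-z_j}{1-\bar z_jz_i}\Bigr| .
\]
If it is at least $\delta$, then by Earl's theorem \cite{Ea} any values in $\overline\D$ can be interpolated at these points by a holomorphic function bounded by $M(\delta):=(1/\delta+\sqrt{1/\delta^2-1})^2$. Let $\mathcal S_\delta$ be the class of rational diagonalizable matrices whose distinct eigenvalues are rational points of $\D$ with separation constant at least $\delta$. Eigenvalues may be repeated.

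\begin{theorem}\label{thm:sep}
Fix $0<\delta<1$ and $1<K<K'$. For $A\in\mathcal S_\delta$, distinguishing $\psi_\D(A)\le K$ from $\psi_\D(A)\ge K'$ is
\begin{enumerate}
\item possible in polynomial time if $K'>M(\delta)^2K^2$;
\item NP-hard if $K'<K^2$.
\end{enumerate}
\end{theorem}

\subsection{Bounds via Condition Numbers}
The first part follows from a classical averaging argument; see \cite{We}.

\begin{proof}[Proof of Theorem~\ref{thm:sep}, part 1]
Let $E_i$ be the spectral idempotents of $A$, and put $C:=M(\delta)\psi_\D(A)$. Each matrix $U=\sum_i\pm E_i$ satisfies $U^2=I$ and $\|U\|\le C$, so $C^{-2}I\le U^*U\le C^2I$. Averaging over the signs gives the same bounds for $G:=\sum_iE_i^*E_i$. Since $GE_i=E_i^*G$, the matrix $G^{1/2}AG^{-1/2}$ is normal. Hence
\[
\psi_\D(A)\le\kappa(G)^{1/2}\le M(\delta)^2\psi_\D(A)^2 .
\]
The matrix $G$ can be computed, and $\kappa(G)$ approximated, in polynomial time.
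\end{proof}

\subsection{Optimality of the Exponent Two}
We reduce from Label Cover, which was also used by Bri\"et, Regev and Saket \cite{BRS} for the noncommutative Grothendieck problem. An instance is a bipartite multigraph $(U,V,\mathcal E)$ with alphabets $\Sigma,\Sigma'$ and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $a:U\to\Sigma$, $b:V\to\Sigma'$ \emph{satisfies} $e=(u,v)$ if $\pi_e(a(u))=b(v)$. The \emph{value} is the largest fraction of edges that can be satisfied. For every $\tau>0$, it is NP-hard to distinguish value $1$ from value at most $\tau$, for biregular graphs and alphabets depending only on $\tau$ \cite{ALMSS,Raz}.

Below, expectations and $L^2$ norms refer to a uniformly random edge $(u,v)$. We may assume that all real functions $g,h$ satisfy
\begin{equation}\label{eq:mix}
|\E\,g(u)h(v)-\E g\,\E h|\le\tau\|g\|_2\|h\|_2 .
\end{equation}
To arrange this, replace $U$ by $U^k$ and $\Sigma$ by $\Sigma^k$, where $k\ge\tau^{-2}$. A new edge consists of a tuple $(u_1,\dots,u_k)$, an index $i$, and an old edge at $u_i$; it tests the $i$th label. Value $1$ is preserved. The value cannot increase, since an old vertex can be labeled by consulting a random tuple containing it. If $\E h=0$, the conditional expectation of $h(v)$ given the tuple is an average of $k$ independent centered variables, and so has norm at most $k^{-1/2}\|h\|_2$. This gives \eqref{eq:mix}. By duplicating labels, we may also take $\Sigma$ to be a power of $\mathbb Z/2\mathbb Z$, with character group $\widehat\Sigma$.

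Give $\mathcal I:=\mathcal E\times\widehat\Sigma\times\{\pm1\}$ the uniform measure. In $L^2(\mathcal I;\C^{\Sigma'})$, let $E$ and $E'$ be the spaces of functions of the respective forms
\[
x(e,\chi,\sigma)=\sum_{a\in\Sigma}\chi(a)x_u(a)\,\mathbf e_{\pi_e(a)},\qquad y(e,\chi,\sigma)=\sigma y_v .
\]
Here $e=(u,v)$, the vectors $x_u\in\C^\Sigma$ and $y_v\in\C^{\Sigma'}$ are arbitrary, and $(\mathbf e_b)$ is the standard basis. Averaging over $\sigma$ shows that $E\perp E'$. Also $\|x\|^2=\E\|x_u\|^2$, by orthogonality of characters, and $\|y\|^2=\E\|y_v\|^2$. Scalar functions on $\mathcal I$ act by multiplication.

\begin{lemma}\label{lem:label}
If the value is $1$, there are $\alpha:\mathcal I\to\{\pm1\}$ and a nonzero $x\in E$ with $\alpha x\in E'$. If the value is at most $\tau\le1$, then $\|P_{E'}\alpha P_E\|\le5\tau^{1/6}$ for all $\alpha:\mathcal I\to\overline\D$.
\end{lemma}

\begin{proof}
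Given a labeling that satisfies all edges, let $x_u$ be the indicator of $a(u)$, and let $\alpha(e,\chi,\sigma):=\sigma\chi(a(u))$. Then $\alpha x=\sigma\mathbf e_{b(v)}$ belongs to $E'$.

For the second assertion, let $x\in E$ and $y\in E'$ be unit vectors, and put $g(u):=\|x_u\|$ and $h(v):=\|y_v\|$. Label the vertices independently, with probabilities proportional to $|x_u(a)|^2$ and $|y_v(b)|^2$, and arbitrarily where the vector is zero. If $p_e$ is the probability that $e$ is satisfied, then $\E p_e\le\tau$. The Cauchy--Schwarz inequality in $\chi$ gives
\[
|\langle\alpha x,y\rangle|\le\E\Bigl(\sum_a|x_u(a)|^2|y_v(\pi_e(a))|^2\Bigr)^{1/2}=\E\,g(u)h(v)\sqrt{p_e}.
\]
Put $L:=\tau^{-1/6}$. The edges on which $g,h\le L$ contribute at most $L^2\sqrt\tau$. Since $\E(g1_{g>L})\le1/L$, inequality \eqref{eq:mix} shows that the edges with $g>L$ contribute at most $1/L+\tau$. The same holds for the edges with $h>L$. The total is at most $5\tau^{1/6}$.
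\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}, part 2]
Choose a rational $t$ with $\sqrt{K'}<t<K$, and define $S$ by \eqref{eq:S} with the present $E$ and $E'$. Number the elements of $\mathcal I$ by $i=1,2,\dots$, and let $\Lambda$ be multiplication by $z_i:=1-R^{-i}$. The separation constant of these points is at least
\[
\delta_R:=\prod_{j\ge1}\Bigl(\frac{1-R^{-j}}{1+R^{-j}}\Bigr)^2 .
\]
Fix an integer $R$ with $\delta_R\ge\delta$ and $t^2/M(\delta_R)\ge K'$. Then $A:=S\Lambda S^{-1}$ lies in $\mathcal S_\delta$ and is computable in polynomial time.

If the value is $1$, Lemma~\ref{lem:label} gives $\alpha$ with $\|S\alpha S^{-1}\|=t^2$. By Earl's theorem, $\psi_\D(A)\ge K'$.

Suppose that the value is at most $\tau$. Put $S_1:=I+(t-1)P_{E'}$ and $S_2:=I+(t-1)P_E$. Since $S^2\le S_1^2$ and $S^{-2}\le S_2^2$, we have $\|S\alpha S^{-1}\|\le\|S_1\alpha S_2\|$. Write a unit vector as $\xi=\xi_1+\xi_2$, with $\xi_1\in E$ and $\xi_2\perp E$. For $|\alpha|\le1$,
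\begin{align*}
\|S_1\alpha S_2\xi\|^2&=\|\alpha S_2\xi\|^2+(t^2-1)\|P_{E'}\alpha S_2\xi\|^2\\
&\le t^2\|\xi_1\|^2+\|\xi_2\|^2+(t^2-1)\bigl(5t\tau^{1/6}+\|\xi_2\|\bigr)^2\le t^2+C\tau^{1/6},
\end{align*}
where $C$ depends only on $t$. For a sufficiently small fixed $\tau$, this gives $\psi_\D(A)\le K$.
\end{proof}

\section{Spectral Constants Close to One}\label{sec:eth}

The exponential time hypothesis implies that 3SAT formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ \cite{IPZ}.

\begin{theorem}\label{thm:eth}
Assume the exponential time hypothesis, and fix $\eps>0$ and $K>1+\eps$. No polynomial-time algorithm distinguishes nilpotent rational matrices with $\psi_\D(A)\le1+\eps$ from those with $\psi_\D(A)\ge K$.
\end{theorem}

Our matrices couple a shift to other shifts along a lacunary sequence of scales, an idea that goes back to the Foguel-type operators of \cite{Pi}. The source of hardness is the following result of Harrow and Montanaro; see also \cite{BBHKSZ}, where it is applied to hypercontractive norms.

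\begin{theorem}[\cite{HM}]\label{thm:HM}
Fix $\tau>0$. From a 3SAT formula with $m$ clauses one can compute, in time $\exp(m^{1/2+o(1)})$ and to any fixed accuracy in norm, a matrix $0\le\Pi\le I$ on a space $\C^d\otimes\C^d$ with the following property. The maximum of $\langle\Pi(a\otimes b),a\otimes b\rangle$ over unit vectors $a,b$ is $1$ if the formula is satisfiable, and at most $\tau$ otherwise.
\end{theorem}

In this section, $C$ denotes absolute constants, and integrals are over $\T$.

\subsection{Construction of the Matrix}
Let $h\ge3$ be an integer, to be chosen at the end, and put
\[
\gamma:=4^{-h-2},\qquad\nu:=2/\gamma,\qquad\tau:=\gamma/10,\qquad\Lambda:=(h!/4)^{1/h}.
\]
Then $\Lambda\ge1$, and $\Lambda\to\infty$ with $h$. Apply Theorem~\ref{thm:HM} with $\tau^2/4$ in place of $\tau$, and round $\Pi$ to a rational contraction within $\tau/2$ of it. Compose this contraction with the isometry $a\mapsto a\otimes(1/h,\dots,1/h)$ from the first factor $\C^d$ into $\C^{d'}$, where $d':=h^2d$. We obtain a rational contraction $V:\C^{d^2}\to\C^{d'}\otimes\C^d$ with these properties.
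\begin{itemize}
\item[(Y)] If the formula is satisfiable, there are unit vectors $x,a,b$ with $\|Vx-a\otimes b\|\le\tau$ and $\max_i|a_i|\le1/h$.
\item[(N)] Otherwise, $|\langle Vx,a\otimes b\rangle|\le\tau$ for all unit vectors $x,a,b$.
\end{itemize}

Write $Vx=\sum_{i=1}^{d'}e_i\otimes V_ix$. With $P:=2h(d')^{2h}+1$, let
\[
s_i:=\sum_{l=1}^{2h}i^lP^{l-1},\qquad B(z):=\sum_iz^{s_i}V_i .
\]
A sum of at most $2h$ of the $s_i$ determines the first $2h$ power sums of the indices, and hence the multiset of indices. Let $s:=\max_is_i$, let $D:=C_0s/\gamma^2$ for a large absolute integer $C_0$, and put $q:=5D$ and $N_k:=q^k$. Note that $q\ge\nu$.

Write $P_N$ for truncation of a power series to degree less than $N$. Let $J$ be the direct sum of the compressions of the shift to the spaces
\[
\mathcal H_0:=P_{N_\nu}H^2(\C^{d^2}),\qquad\mathcal H_k:=P_{N_{k+1}}H^2(\C^d)\quad(1\le k\le\nu).
\]
Let $X$ vanish on $\mathcal H_1,\dots,\mathcal H_\nu$ and send $G\in\mathcal H_0$ to the vector with components $B(z^{N_k})P_{N_k}G\in\mathcal H_k$. For a rational $\eta>0$, define the nilpotent matrix
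\[
A:=(I-\eta X)J(I+\eta X).
\]
For fixed $h$ and $\eta$, it is computable from $V$ in polynomial time. Since $Xf(J)X=0$ for every $f$, we have
\begin{equation}\label{eq:fA}
f(A)=f(J)+\eta L(f),\qquad L(f):=f(J)X-Xf(J).
\end{equation}
The operator $L(f)$ vanishes on $\mathcal H_1,\dots,\mathcal H_\nu$. On $\mathcal H_0$, its components are
\begin{equation}\label{eq:Lk}
L_k(f)G=P_{N_{k+1}}\Bigl[B(z^{N_k})\,(I-P_{N_k})(f\,P_{N_k}G)\Bigr]\qquad(1\le k\le\nu).
\end{equation}

\subsection{Estimates in the Two Cases}

\begin{lemma}\label{lem:no}
In case \textup{(N)}, $\|L(f)\|\le C$ for all $f\in H_1^\infty(\D)$, where $C$ does not depend on $h$.
\end{lemma}

\begin{proof}
We use the de la Vall\'ee Poussin kernel $\mathcal V_N$. Its Fourier coefficients are $1$ for $|j|\le N$ and $0$ for $|j|\ge2N$, and
\begin{equation}\label{eq:VP}
\|\mathcal V_N\|_1\le3,\qquad|\mathcal V_N(\zeta)|\le CN(1+N|\zeta-1|)^{-2}.
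\end{equation}

Put $\Delta:=B^*B-V^*V$ on $\T$. For a unit vector $x$, the Gram matrix of the vectors $V_ix$ has trace at most $1$, and by (N) it has norm at most $\tau^2$. The differences $s_i-s_j$, $i\ne j$, are distinct, so
\[
\int|\langle\Delta x,x\rangle|^2=\sum_{i\ne j}|\langle V_ix,V_jx\rangle|^2\le\tau^2 .
\]
The norm of a matrix is at most twice its numerical radius. Hence $\|\int\beta\Delta\|\le2\tau\|\beta\|_\infty$ for every scalar function $\beta$.

We claim that, for scalar $\phi\in L^\infty$ and vector polynomials $u_1,u_2$ of degree less than $N$,
\begin{equation}\label{eq:claim}
\Bigl|\int\phi(z)\langle\Delta(z^N)u_1(z),u_2(z)\rangle\Bigr|\le C\tau\|\phi\|_\infty\|u_1\|_2\|u_2\|_2 .
\end{equation}
The integral is unchanged if $\phi(z)\Delta(z^N)$ is replaced by its convolution with $\mathcal V_N$. At a point $\zeta$, this convolution equals $\int\beta\Delta$, where
\[
\beta(\omega):=\frac1N\sum_{z^N=\omega}\mathcal V_N(\zeta\bar z)\phi(z).
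\]
By \eqref{eq:VP}, $\|\beta\|_\infty\le C\|\phi\|_\infty$, which proves \eqref{eq:claim}.

Now let $G\in\mathcal H_0$ be a unit vector and fix $k$. Put
\[
N:=N_k,\qquad u:=P_NG,\qquad g:=\mathcal V_{qN}*f,\qquad v:=gu-P_N(gu).
\]
The functions $f$ and $g$ agree modulo $z^{qN}$, so we may replace $f$ by $g$ in \eqref{eq:Lk}. Also $\|g\|_\infty\le3$. Expanding $v$ and applying \eqref{eq:claim} with $\phi=|g|^2$, $g$ and $1$, we find
\begin{equation}\label{eq:flat}
\|L_k(f)G\|^2\le\int\|B(z^N)v\|^2\le\|v\|_2^2+\int\langle\Delta(z^N)v,v\rangle\le\|v\|_2^2+C\tau .
\end{equation}

Let $R_k:=P_{N_{k+2}}-P_{N_k}$. As $\deg(gu)<3qN$, we have $v=R_k(gu)$. Rotations commute with $R_k$, so for $\zeta\in\T$,
\[
\|R_k(f(\bar\zeta\,\cdot)u)\|_2=\|R_k(f\,u(\zeta\,\cdot))\|_2\le\|R_k(fu)\|_2+\min\{2,N|\zeta-1|\}.
\]
Integrating against $|\mathcal V_{qN}(\zeta)|$ and using \eqref{eq:VP} gives
\[
\|v\|_2\le3\|R_k(fu)\|_2+Cq^{-1/2}.
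\]
Since $f$ is holomorphic, $R_k(fu)=R_k(fG)-R_k(fR_kG)$. Together with \eqref{eq:flat}, this yields
\[
\|L_k(f)G\|^2\le C\bigl(\|R_k(fG)\|_2^2+\|R_kG\|_2^2+q^{-1}+\tau\bigr).
\]
Sum over $k$, using $\sum_kR_k\le2I$, $\nu\le q$ and $\nu\tau\le1$.
\end{proof}

\begin{lemma}\label{lem:yes}
In case \textup{(Y)}, there is $f\in H_1^\infty(\D)$ with $\|L(f)\|^2\ge\Lambda/20$.
\end{lemma}

\begin{proof}
Take $x,a,b$ from (Y), and put $\phi:=\sum_ia_iz^{s_i}$. Then $\|Bx-\phi b\|_2\le\tau$. For $l\le2h$, the choice of the $s_i$ shows that $\int|\phi|^{2l}$ is the expected number of distinct rearrangements of $l$ independent indices with distribution $(|a_i|^2)$. Among $h$ such indices, a repetition has probability at most $\binom h2h^{-2}\le1/2$. Thus
\[
\int|\phi|^{2h}\ge h!/2,\qquad\int|\phi|^{4h}\le(2h)!\,.
\]
By the Paley--Zygmund inequality, the set $F:=\{|\phi|^2\ge\Lambda\}$ has measure $\mu\ge\gamma$.

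The set $F$ has at most $2s$ boundary points. Let $\chi$ be the Fej\'er mean of order $D$ of $1_F$. Then $0\le\chi\le1$, $\int\chi=\mu$, and
\[
\|\chi-1_F\|_1\le C(s/D)^{1/2}\le\gamma/4
\]
if $C_0$ is large enough. Consequently $\int_F\chi^2\ge\mu/2$, and
\begin{equation}\label{eq:peak}
\|\chi Bx\|_2\ge(\Lambda\mu/2)^{1/2}-\tau\ge\tfrac12(\Lambda\mu)^{1/2}.
\end{equation}

Define
\[
f:=\sum_{k=1}^\nu f_k,\qquad f_k(z):=z^{2DN_k}\chi(z^{N_k})\prod_{1\le l<k}\bigl(1-\chi(z^{N_l})\bigr).
\]
The sum $\sum_k|f_k|$ telescopes and is at most $1$ on $\T$. The frequencies of $f_k$ lie in $[(D-1)N_k,(3D+1)N_k]$. So $f\in H_1^\infty(\D)$, and both $f_k$ and $f_kB(z^{N_k})$ have their frequencies in $[N_k,N_{k+1})$. Applying \eqref{eq:Lk} to the constant polynomial $x$ therefore gives
\[
L_k(f)x=f_kB(z^{N_k})x .
\]

If trigonometric polynomials $\rho_l$ have degree less than $q$, then $\int\prod_l\rho_l(z^{q^l})=\prod_l\int\rho_l$. With $\theta:=\int(1-\chi)^2$, we obtain
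\[
\|L(f)x\|^2=\|\chi Bx\|_2^2\,\frac{1-\theta^\nu}{1-\theta}.
\]
Here $\mu\le1-\theta\le2\mu$, so $\theta^\nu\le e^{-2}$. By \eqref{eq:peak}, the right side is at least $\Lambda/20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
Choose a rational $\eta>0$ with $C\eta\le\eps$, where $C$ is the constant of Lemma~\ref{lem:no}. Then choose $h$ with $\eta(\Lambda/20)^{1/2}\ge K+1$. By \eqref{eq:fA} and the two lemmas, $\psi_\D(A)\le1+\eps$ if the formula is unsatisfiable, and $\psi_\D(A)\ge K$ if it is satisfiable. The matrix $A$ is computed in time $\exp(m^{1/2+o(1)})$. A polynomial-time algorithm separating the two cases would thus decide 3SAT in time $\exp(m^{1/2+o(1)})$, contrary to the hypothesis.
\end{proof}

\end{document}
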